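# Evasiveness of Bounded Densities by a Single Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract** Maurer, Pontil and Baldassarre showed that a distribution with bounded density on the unit ball keeps most of its mass away from every low dimensional subspace, and deduced lower bounds for sparse coding. We prove their theorem with one linear map. When the points near a subspace are stretched away from it, they still fit into a slightly larger ball, so their volume must be small. No integral is evaluated, and no formula for the volume of a ball is needed. The argument covers all dimensions, gives a stronger tail bound, and raises the constant $e^{-3/2}$ to the optimal value $e^{-1}$.

## 1 Introduction

In sparse coding [8] a random vector $X\in\mathbb R^N$ is approximated by a combination $Dy$ of a few columns of a dictionary $D=[d_1,\dots,d_K]\in\mathbb R^{N\times K}$. If the codes $y$ range over a set $\Lambda\subseteq\mathbb R^K$, the quality of the dictionary is measured by

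$$R(D)=E\inf_{y\in\Lambda}\|X-Dy\|^2 .$$

Maurer, Pontil and Baldassarre [7] isolated a property of $X$ which obstructs sparse approximation, whichever dictionary is chosen. We write $d(x,M)$ for the Euclidean distance from $x$ to $M$.

**Definition 1** ([7]) Let $\alpha_0\ge\dots\ge\alpha_{N-1}>0$ and $\beta,C>0$. Call $X$ *$(\alpha,\beta,C)$-evasive* if

$$\Pr\{d(X,M)^2\le\alpha_k-t\}\le Ce^{-N\beta t^2}$$

whenever $M$ is a subspace of dimension $k<N$ and $0<t<\alpha_k$.

We put $\alpha_k=0$ for $k\ge N$, since that many columns may span the whole space.

There are three theorems in [7]. The first two take evasiveness as a hypothesis and follow from union bounds. To state them, let $\Lambda_s$ be the set of vectors in $\mathbb R^K$ with at most $s$ nonzero entries. Let $y^s\in\Lambda_s$ be obtained from $y$ by keeping $s$ entries of largest absolute value.

**Theorem 1** ([7, Theorem 24.1]) *If $X$ is $(\alpha,\beta,C)$-evasive, then for every dictionary $D$, every $s\le K$ and $0<t<\alpha_s$,*

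$$\Pr\Big\{\min_{y\in\Lambda_s}\|X-Dy\|^2\le\alpha_s-t\Big\}\le CK^se^{-N\beta t^2}.$$

**Theorem 2** ([7, Theorem 24.2]) *Let $X$ be $(\alpha,\beta,C)$-evasive, let $\|d_i\|\le B$ for all $i$, and let $0<\delta<1$. Put*

$$t_s=\sqrt{\frac{(1+s)\ln K+\ln(C/\delta)}{N\beta}},$$

*where a negative radicand is read as zero. With probability at least $1-\delta$, all $y\in\mathbb R^K$ and $s\in\{1,\dots,K\}$ satisfy*

$$\|X-Dy\|^2\ge\frac{\alpha_s-t_s}{2}-B^2\|y-y^s\|_1^2 .$$

The third theorem establishes the hypothesis for all bounded densities on the ball. It contains the real difficulty, and we treat it as the main theorem. Let $\rho$ be the uniform probability measure on the unit ball $B_N$.

**Theorem 3** ([7, Theorem 24.3]) *Suppose that the law $\mu$ of $X$ has a density with respect to $\rho$, with $L=\|d\mu/d\rho\|_\infty<\infty$. For $0\le k<N$ put*

$$\alpha_k=L^{-2/(N-k)}\,\frac{N-k}{e^{3/2}N}.$$

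*Then $X$ is $(\alpha,1,1)$-evasive. That is, for every $k$-dimensional subspace $M$ and $0<t<\alpha_k$,*

$$\Pr\{d(X,M)^2\le\alpha_k-t\}\le e^{-Nt^2}. \tag{1}$$

Our contribution is the short proof of Theorem 3 in Sect. 3.2. It uses only the fact that a linear map multiplies volumes by its absolute determinant, and the inequality $1+z\le e^z$. It also proves more. With the larger threshold

$$a_k=e^{1/2}\alpha_k=L^{-2/(N-k)}\,\frac{N-k}{eN}$$

it yields

$$\Pr\{d(X,M)^2\le r\}\le (r/a_k)^{(N-k)/2}\qquad (r>0), \tag{2}$$

$$\Pr\{d(X,M)^2\le a_k-t\}\le e^{-Nt}\qquad (0<t<a_k). \tag{3}$$

Proposition 1 below shows that the constant $1/e$ in $a_k$ cannot be increased.

The proof in [7] passes to an extremal density on a cylinder. This introduces the ratio $V_kV_{N-k}/V_N$, where $V_n$ is the volume of $B_n$. A separate lemma, written out there for even $N$ and $k$, estimates the ratio through the Gamma function and binomial coefficients. We use an ellipsoid in place of the cylinder. Its volume is an explicit multiple of $V_N$, so the ratio never appears.

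Estimates of the type (2) are well known for the uniform measure on the sphere. Dasgupta and Gupta [4] obtain one from a Gaussian representation and an optimized exponential moment. Another route identifies the beta law of the squared distance and estimates its tail, see [3] and [6, Lemma 13]. Akçakaya and Tarokh [1] used this route to prove lower bounds for sparse representations. Our proof needs neither calculation, nor a passage from the sphere to the ball.

The geometric device is classical. The intersection of a ball and a slab is enclosed in an ellipsoid in arguments around John's theorem, see [2], and in the ellipsoid method [9]. Kahan [5] circumscribes the intersection of two ellipsoids by combining their quadratic forms, and Ball [2] bounds spherical caps by comparing volumes with an enclosing ball. We know of no earlier use of the device to prove Theorem 3.

## 2 Applications and Examples

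Inequality (2) can be integrated directly. Let $X$ be as in Theorem 3, and suppose that the vectors $Dy$ with $y\in\Lambda$ lie in a union of $n$ subspaces of dimension $s<N$. Put $m=N-s$ and $b=n^{-2/m}a_s$. By (2) and a union bound, the squared error is at most $r$ with probability at most $(r/b)^{m/2}$. Hence

$$R(D)\ge\int_0^b\big(1-(r/b)^{m/2}\big)\,dr=\frac{m}{m+2}\cdot\frac{m}{eN}\,(nL)^{-2/m}. \tag{4}$$

### 2.1 PCA

Here $\Lambda=\mathbb R^K$ with $K<N$, so (4) applies with $n=1$ and $s=K$. An example in [7] takes $N=1000$ and $K=100$, and finds that an expected error of $0.1$ requires $L$ to be at least of order $10^{45}$. For the same data (4) gives

$$L\ge\Big(\frac{900}{902}\cdot\frac9e\Big)^{450}>10^{233}.$$

### 2.2 K-means Clustering and Sparse Coding

For $\Lambda\subseteq\Lambda_s$ we may take $n=K^s$. This includes $K$-means clustering, where $s=1$. If $s$, $s\ln K$ and $\ln L$ are all $o(N)$, then (4) gives $R(D)\ge 1/e-o(1)$, uniformly over dictionaries. For comparison, the zero code has error at most $1$.

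Codes which are only approximately sparse, such as those produced by an $\ell_1$ penalty, fall under Theorem 2. By (3), that theorem applies with the thresholds $a_s$ and $\beta=C=1$.

## 3 Proofs

The two subsections are independent of each other, and neither relies on a result from the references.

### 3.1 Consequences of Evasiveness

For completeness we include the arguments of [7] for the two conditional theorems, in condensed form.

*Proof (of Theorem 1)* Since $\alpha_s>0$, we have $s<N$. Every $Dy$ with $y\in\Lambda_s$ lies in the span of $s$ columns. There are at most $K^s$ such spans, and each is contained in a subspace of dimension $s$. Apply Definition 1 to these subspaces and add the probabilities. □

*Proof (of Theorem 2)* For each $s$, the event $\min_{y\in\Lambda_s}\|X-Dy\|^2<\alpha_s-t_s$ has probability at most $\delta/K$. Indeed, it is empty if $t_s\ge\alpha_s$, and otherwise we let $t$ decrease to $t_s$ in Theorem 1. Outside the union of these $K$ events, all $s$ and $y$ satisfy

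$$\alpha_s-t_s\le\|X-Dy^s\|^2\le\big(\|X-Dy\|+B\|y-y^s\|_1\big)^2\le2\|X-Dy\|^2+2B^2\|y-y^s\|_1^2 .\qquad\square$$

### 3.2 Evasiveness of Bounded Densities

*Proof (of Theorem 3, with (2) and (3))* Put $m=N-k$ and fix $r>0$. Write each point as $x=u+v$ with $u\in M$ and $v\in M^\perp$, so that $d(x,M)=\|v\|$. Define

$$A=\{x\in B_N:\|v\|^2\le r\},\qquad Tx=u+\sqrt{\frac{m}{Nr}}\;v .$$

Every $x\in A$ satisfies

$$\|Tx\|^2=\|u\|^2+\frac{m}{Nr}\|v\|^2\le1+\frac mN ,$$

so $T(A)\subseteq\sqrt{1+m/N}\,B_N$. Taking volumes and dividing by the volume of $B_N$, we get

$$\Big(\frac{m}{Nr}\Big)^{m/2}\rho(A)\le\Big(1+\frac mN\Big)^{N/2}\le e^{m/2}.$$

Therefore

$$\mu(A)\le L\rho(A)\le L\Big(\frac{eNr}{m}\Big)^{m/2}=\Big(\frac r{a_k}\Big)^{m/2},$$

which is (2). Since $\mu$ and $\rho$ are probability measures, $L\ge1$, and so $a_k\le m/(2N)$. The choice $r=a_k-t$ now gives (3):

$$\mu(A)\le(1-t/a_k)^{m/2}\le e^{-mt/(2a_k)}\le e^{-Nt}.$$

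This implies (1), because there $t<\alpha_k<a_k<1$. The sequences $\alpha_k$ and $a_k$ are nonincreasing, again because $L\ge1$. □

The main theorem is now proved. We finish by showing that the stretch gives the best absolute constant.

**Proposition 1** *If Theorem 3 holds for all $N$, $k$ and $\mu$ with a constant $c>0$ in place of $e^{-3/2}$, then $c\le1/e$.*

*Proof* Take integers $1\le j<n$ and $0<r<1$. Put $N=2n$, $k=2n-2j$ and $M=\mathbb R^k\times\{0\}$. Let $\mu$ be uniform on

$$\sqrt{1-r}\,B_k\times\sqrt r\,B_{2j}\subseteq B_N .$$

The formula $V_{2i}=\pi^i/i!$ gives $1/L=\binom nj(1-r)^{n-j}r^j$.

Since $d(X,M)^2\le r$ almost surely, the threshold $cL^{-1/j}j/n$ is at most $r$. Otherwise (1), with $t$ equal to the threshold minus $r$, would give $1\le e^{-Nt^2}$. Thus

$$c\,\frac jn\binom nj^{1/j}(1-r)^{(n-j)/j}\le1 .$$

Letting $r\to0$ and then $n\to\infty$ yields $c\le(j!)^{1/j}/j$. The right-hand side tends to $1/e$ as $j\to\infty$. □
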